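\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{\textbf{Expected products under dependence uncertainty:\\ a short proof for symmetric marginals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernard, Chen, R\"uschendorf and Vanduffel found the largest and smallest values of $\E(X_1X_2\cdots X_d)$, $d\geq2$, when each $X_i$ has a given distribution that is symmetric about zero, together with copulas that attain them. We give a short, self-contained proof in which both bounds and all the copulas come from one formula, involving a common uniform magnitude and fair random signs. Atoms are allowed, and no moment condition is needed if the bounds may be infinite. The same argument shows that the values of the bounds remain correct when only two of the marginals are symmetric about zero.
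\end{abstract}

\section{Introduction}
The mixed moment $\E(X_1X_2\cdots X_d)$ of a random vector is not determined by the marginal distributions, and it is natural to ask how far it can vary when only these are known. For $d=2$, the extremes arise from comonotonic and antimonotonic pairs. In higher dimensions, comonotonicity still gives the maximum for non-negative variables, but it can fail to do so once the factors change sign. For marginals that are symmetric about zero, \citet[Theorems 3.1 and 3.2]{BCRV} obtained both extremes in every dimension and exhibited optimal copulas.

In the first part of this note, we reprove these two theorems in full. The original proof expands the coordinates of the candidate vector, their absolute values and their product into sums of indicator terms. It handles odd and even $d$ in turn, quotes a rearrangement inequality, and leaves the lower bound to an analogous computation. Our proof rests on the observation that all the optimal copulas have the form
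\[
U_i=\frac{1+\varepsilon_iW}{2},\qquad i=1,2,\dots,d,
\]
where $W$ is uniform and the $\varepsilon_i$ are fair signs, independent of $W$, with constant product. A symmetric quantile function maps $U_i$ to $\varepsilon_i$ times a non-negative, non-decreasing function of $W$. The marginals, the comonotonicity of the absolute values and the sign of the product can then be read off at once, for both bounds and for all $d$. We also prove the required rearrangement inequality, so that nothing beyond basic measure theory is used.

In the second part, we note that the argument needs only two fair signs. Two symmetric marginals therefore suffice for the values of the bounds, and this yields the range of coskewness when one of three variables with finite positive variances is skewed and the other two are symmetric.

Section~\ref{setting} fixes the notation and reviews related work. The proofs are in Section~\ref{bounds}, and Section~\ref{application} deals with coskewness.

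\section{Problem setting}\label{setting}
Fix $d\geq2$ and distribution functions (dfs) $F_1,F_2,\dots,F_d$. The quantities of interest are
\begin{align}
m&=\inf_{\forall i\ X_i\sim F_i}\E(X_1X_2\cdots X_d),\label{m}\\
M&=\sup_{\forall i\ X_i\sim F_i}\E(X_1X_2\cdots X_d),\label{M}
\end{align}
taken over the vectors for which the expectation exists in $[-\infty,\infty]$. For a df $F$ and $0<u<1$, let $F^{-1}(u)=\inf\{x:F(x)\geq u\}$, so that $F^{-1}(u)>x$ if and only if $u>F(x)$. The letters $U$, $V$ and $W$ stand for standard uniform variables, and a \emph{fair sign} takes the values $\pm1$ with probability $\frac12$ each. Variables are \emph{comonotonic} if they are almost surely (a.s.) non-decreasing functions of a single variable. We write $G_i$ for the df of $|X_i|$ when $X_i\sim F_i$, and put
\begin{equation}\label{B}
B=\E\left(\prod_{i=1}^dG_i^{-1}(U)\right)\in[0,\infty].
\end{equation}

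For non-negative variables, the solution of \eqref{M} is classical \citep[see e.g.,][]{Lorentz,Ruschendorf}, and Lemma~\ref{magnitudes} below gives its standard proof. \citet{WW} solved \eqref{m} for standard uniform marginals. For signed variables, the strategy of seeking comonotonic absolute values and a product of constant sign is that of \citet{BCRV}. Their trivariate result is recalled by \citet{BCV}, who continue to compute with the indicator expansions.

The separation of magnitudes from signs also has precedents. \citet{CN} maximize an expected determinant under radially symmetric marginals by coupling the radii monotonically and choosing the directions at random. For $d=2$, \citet[Lemma 3.1]{ARS} write centered ranks as fair signs times uniform magnitudes. Finally, a preprint of \citet{BWC} splits \eqref{m} and \eqref{M} into a magnitude part and a sign part for general marginals. We cite it from memory and have not been able to consult its text. As we recall it, it characterizes the attainability of $\pm B$ by means of parity polytopes, under a regularity assumption, and constructs optimizers by measurable selection. Proposition~\ref{two} should follow from that criterion wherever it applies, so we claim no priority for its statement. Our contribution is the short direct proof, which needs neither polytopes nor regularity.

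\section{Lower and upper bounds}\label{bounds}
Two elementary lemmas prepare the proof, one for the magnitudes and one for the signs.

\begin{lemma}[Magnitudes]\label{magnitudes}
If $Y_i\sim F_i$, $i=1,2,\dots,d$, then $\E|Y_1Y_2\cdots Y_d|\leq B$. In particular, $m\geq-B$ and $M\leq B$.
\end{lemma}
\begin{proof}
For all $t_1,\dots,t_d>0$,
\[
\Prob\big(|Y_i|>t_i\ \forall i\big)\leq\min_i\big(1-G_i(t_i)\big)=\Prob\big(U>G_i(t_i)\ \forall i\big)=\Prob\big(G_i^{-1}(U)>t_i\ \forall i\big).
\]
Integrate over $(0,\infty)^d$. By Tonelli's theorem, the left side gives $\E|Y_1Y_2\cdots Y_d|$ and the right side gives $B$.
\end{proof}

\begin{lemma}[Signs]\label{signs}
Let $F_i$ be symmetric about zero, and let $\varepsilon$ be a fair sign independent of $W$. Then $\varepsilon G_i^{-1}(W)\sim F_i$. Moreover, $\widetilde U=(1+\varepsilon W)/2$ is standard uniform and
\begin{equation}\label{key}
F_i^{-1}(\widetilde U)=\varepsilon G_i^{-1}(W)\quad\text{a.s.}
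\end{equation}
\end{lemma}
\begin{proof}
A symmetric law is determined by the law of its absolute value. Hence $\varepsilon G_i^{-1}(W)\sim F_i$, and likewise $\varepsilon W\sim U[-1,1]$. The two sides of \eqref{key} thus have the same df. Both are non-decreasing functions of $\varepsilon W$, since $G_i^{-1}$ is non-negative and non-decreasing. For each rational $x$, the events $\{F_i^{-1}(\widetilde U)\leq x\}$ and $\{\varepsilon G_i^{-1}(W)\leq x\}$ are therefore nested and equally likely, so they differ by a null set. This gives \eqref{key}.
\end{proof}

\subsection{Symmetric marginal distributions}
Let $U$ and $V$ be independent, and put $I=\mathbf{1}_{U>\frac12}$ and $J=\mathbf{1}_{V>\frac12}$. For even $d$, set $U_1=\cdots=U_d=U$. For odd $d$, set $U_1=\cdots=U_{d-2}=U$ and
\begin{equation}\label{copula}
U_{d-1}=\begin{cases}U&\text{if }J=1,\\1-U&\text{if }J=0,\end{cases}
\qquad\qquad
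U_d=\begin{cases}U&\text{if }I=J,\\1-U&\text{if }I\neq J.\end{cases}
\end{equation}
These are the maximizing copulas (3.4) and (3.3) of \citet{BCRV}, where each choice in \eqref{copula} is written as a sum of four terms. Their minimizing copulas (3.6) and (3.5) result from replacing $U_d$ by $1-U_d$.

\begin{theorem}[Upper and lower bounds; \citealp{BCRV}]\label{main}
Let $F_1,F_2,\dots,F_d$ be symmetric about zero. Then $M=B$ and $m=-B$. More precisely:
\begin{enumerate}
\item[$(1)$] The $U_i$ are standard uniform. The variables $X_i=F_i^{-1}(U_i)\sim F_i$ have comonotonic absolute values, satisfy $\prod_{i=1}^dX_i\geq0$ a.s., and attain $M$.
\item[$(2)$] With $1-U_d$ in place of $U_d$, the variables $X_i\sim F_i$ have comonotonic absolute values, satisfy $\prod_{i=1}^dX_i\leq0$ a.s., and attain $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta=1$ in (1) and $\theta=-1$ in (2). The uniform variable $W=|2U-1|$ and the fair signs $\alpha=2I-1$ and $\beta=2J-1$ are independent, and $2U-1=\alpha W$. Passing from $u$ to $1-u$ changes the sign of $2u-1$, and $I=J$ means $\alpha\beta=1$. Hence $2U_i-1=\varepsilon_iW$, where
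\begin{equation}\label{eps}
(\varepsilon_1,\dots,\varepsilon_d)=
\begin{cases}
(\alpha,\dots,\alpha,\ \theta\alpha)&\text{for even }d,\\
(\alpha,\dots,\alpha,\ \alpha\beta,\ \theta\beta)&\text{for odd }d.
\end{cases}
\end{equation}
Each $\varepsilon_i$ is a fair sign independent of $W$, and $\varepsilon_1\cdots\varepsilon_d=\theta$. By Lemma~\ref{signs}, $U_i$ is uniform and $X_i=\varepsilon_iG_i^{-1}(W)$ a.s. Therefore, a.s.,
\[
|X_i|=G_i^{-1}(W)\qquad\text{and}\qquad\prod_{i=1}^dX_i=\theta\prod_{i=1}^dG_i^{-1}(W).
\]
So the $|X_i|$ are comonotonic, the product has the stated sign, and its expectation is $\theta B$. By Lemma~\ref{magnitudes}, this value is extremal.
\end{proof}

\begin{remark}
The identity \eqref{key} and the distinction in \eqref{eps} serve only to match the published copulas. The existence of optimizers and the values $M=B$, $m=-B$ need even less. Take fair signs $\varepsilon_1,\dots,\varepsilon_{d-1}$ that are independent of each other and of $W$, put $\varepsilon_d=\theta\varepsilon_1\cdots\varepsilon_{d-1}$, and apply Lemma~\ref{magnitudes} to the product $\theta\prod_iG_i^{-1}(W)$ of the variables $\varepsilon_iG_i^{-1}(W)\sim F_i$.
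\end{remark}

\begin{remark}
For $d=3$ and $\theta=1$, the triple $(\alpha,\alpha\beta,\beta)$ in \eqref{eps} is Bernstein's classical example of pairwise independence without independence. Given $(\alpha,\beta)$, the vector $(U_1,U_2,U_3)$ is uniform on a segment from the center of the unit cube to a vertex. The copula is thus an equal mixture of four such uniform laws, which confirms what \citet{BCRV} observed by simulation.
\end{remark}

\subsection{Two symmetric marginal distributions}
One fair sign can restore the sign of the product, provided a second one keeps it fair. The remaining signs are then free to follow any marginal distribution.

\begin{proposition}[Two symmetric marginals]\label{two}
If at least two of $F_1,F_2,\dots,F_d$ are symmetric about zero, then $M=B$ and $m=-B$, and both bounds are attained.
\end{proposition}
\begin{proof}
We may assume that $F_{d-1}$ and $F_d$ are symmetric. Let $W$, $V$ and a fair sign $\beta$ be independent, and put $R_i=G_i^{-1}(W)$. For $i\leq d-2$, take $Y_i\sim F_i$ and a Borel function $p_i:[0,\infty)\to[0,1]$ such that $\Prob(Y_i\geq0\mid|Y_i|)=p_i(|Y_i|)$. Set $\varepsilon_i=1$ if $V\leq p_i(R_i)$ and $\varepsilon_i=-1$ otherwise. Since $R_i\sim G_i$ and $\Prob(\varepsilon_i=1\mid R_i)=p_i(R_i)$, we have $\varepsilon_iR_i\sim F_i$.

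For $\theta=\pm1$, put $\varepsilon_{d-1}=\beta$ and $\varepsilon_d=\theta\beta\varepsilon_1\cdots\varepsilon_{d-2}$. Both signs are fair given $(W,V)$, so Lemma~\ref{signs} yields $\varepsilon_iR_i\sim F_i$ for $i=d-1,d$ as well. As $\E\big(\prod_i\varepsilon_iR_i\big)=\theta B$, Lemma~\ref{magnitudes} completes the proof.
\end{proof}

\begin{remark}
A single symmetric marginal is not enough. If $X_1=\cdots=X_{d-1}=1$ and $X_d$ is a fair sign, then $m=M=0$, whereas $B=1$.
\end{remark}

\section{Application to coskewness uncertainty}\label{application}
Let $F_1,F_2,F_3$ have means $\mu_i$ and standard deviations $\sigma_i\in(0,\infty)$. The coskewness of $X_i\sim F_i$ is $\E(Z_1Z_2Z_3)$, where $Z_i=(X_i-\mu_i)/\sigma_i$. Denote its infimum and supremum under dependence uncertainty by $\underline S$ and $\overline S$, and let $H_i$ be the df of $|Z_i|$.

\begin{proposition}\label{cosk}
If at least two of $F_1,F_2,F_3$ are symmetric about their means, then
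\[
\overline S=-\underline S=\E\left(H_1^{-1}(U)H_2^{-1}(U)H_3^{-1}(U)\right)\in(0,\infty],
\]
and both bounds are attained.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{two} to the laws of the $Z_i$. The value is positive because each $H_i^{-1}$ is positive near $1$.
\end{proof}

With three symmetric marginals, this is the formula in Proposition 4.1 of \citet{BCRV}. As an example with fewer, let $F_1$ and $F_2$ be uniform, so that $H_1^{-1}(u)=H_2^{-1}(u)=\sqrt3\,u$. Whatever the shape of $F_3$,
\[
\overline S=\int_0^1 3u^2H_3^{-1}(u)\,du,
\]
which is the expected maximum of three independent copies of $|Z_3|$. A uniform $F_3$ gives $3\sqrt3/4$, the value by which those authors normalize their standardized rank coskewness.

\section{Conclusion}
For marginals that are symmetric about zero, the extremal copulas of \citet{BCRV} consist of one uniform magnitude and fair signs with a fixed product. In this form, their optimality follows from two short lemmas, simultaneously for both bounds and all $d\geq2$. The values $\pm B$ remain sharp with two symmetric marginals, but not in general with one.

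\begin{thebibliography}{9}
\small
\bibitem[Ansari et~al.(2026)]{ARS}
Ansari, J., M. Rockel, and S. Steinma{\ss}l (2026). The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890.

\bibitem[Bernard et~al.(2023)]{BCRV}
Bernard, C., J. Chen, L. R\"uschendorf, and S. Vanduffel (2023). Coskewness under dependence uncertainty. \emph{Statist. Probab. Lett.} 199, 109853. Numbering follows arXiv:2303.17266.

\bibitem[Bernard et~al.(2024)]{BCV}
Bernard, C., J. Chen, and S. Vanduffel (2024). Modeling coskewness with zero correlation and correlation with zero coskewness. arXiv:2412.13362.

\bibitem[Blier-Wong and Chen(2026)]{BWC}
Blier-Wong, C. and J. Chen (2026). Sharp bounds for products of dependent random variables. Preprint (cited from memory; details not verified).

\bibitem[Carlier and Nazaret(2008)]{CN}
Carlier, G. and B. Nazaret (2008). Optimal transportation for the determinant. \emph{ESAIM Control Optim. Calc. Var.} 14(4), 678--698.

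\bibitem[Lorentz(1953)]{Lorentz}
Lorentz, G. G. (1953). An inequality for rearrangements. \emph{Amer. Math. Monthly} 60(3), 176--179.

\bibitem[R\"uschendorf(1980)]{Ruschendorf}
R\"uschendorf, L. (1980). Inequalities for the expectation of $\Delta$-monotone functions. \emph{Z. Wahrsch. Verw. Gebiete} 54(3), 341--349.

\bibitem[Wang and Wang(2011)]{WW}
Wang, B. and R. Wang (2011). The complete mixability and convex minimization problems with monotone marginal densities. \emph{J. Multivariate Anal.} 102(10), 1344--1360.
\end{thebibliography}

\end{document}
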